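# Equality of Opportunity via Post-Processing under Arbitrary Click Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Re-ranking a list changes the clicks by which its fairness is judged. Nandy et al. showed that a group-wise score transformation can still give equality of opportunity at every threshold, provided that candidates are independent and all share one position decay. We remove both restrictions. For any joint distribution of the candidates and any click model in which no group can be denied all clicks, there is an order-preserving transformation with exact equality of opportunity. We give two algorithms that learn such a transformation from $n$ queries with error $\tilde O(n^{-1/2})$, which is optimal in $n$ up to logarithms. The first handles two groups in near-linear time and covers cascade models and item-specific position bias. The second handles any number of groups and any click model, under a bound on pairwise score densities. With an unbounded number of groups, the problem is PPAD-hard. We also show that the analogous statement for equalized odds is false, even in the original model.

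## 1 Introduction

Post-processing is often the simplest way to make a recommender system fairer. The trained model stays in place, and each score passes through a map that depends on the candidate's group. A common target is equality of opportunity (*EOpp*) [9]: among candidates with a positive outcome, the score should have the same distribution in every group. In ranking, this target is circular. The outcome is a click, clicks depend on the displayed order, and that order depends on the transformation being chosen.

Nandy et al. [14, Section 4] resolved the circularity in what we call the *homogeneous model*. Each candidate has a relevance bit $R$ and is clicked at position $j$ with probability $Rw_j$. The factors $w_j>0$, with $w_1=1$, are common to all queries and candidates. Their proof also treats the candidates of a query as an i.i.d. sample. They prove that transforming each group's scores by an inverse-weighted cumulative distribution function (CDF) gives *EOpp* for the clicks observed after re-ranking.

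In practice, candidates retrieved for one query are correlated, position effects vary between items, and a satisfied user stops reading. We show that dependence alone, or heterogeneity alone, can make their transformation almost maximally unfair. We then prove the following.

* Exact *EOpp* is achievable with arbitrary dependence between candidates and arbitrary dependence of clicks on the displayed list (Theorem 1). In the homogeneous model this gives back the transformation of [14].
* A fair transformation can be learned at rate $\tilde O(n^{-1/2})$ without estimating a position decay (Theorems 2 and 3).
* The exponent $1/2$ cannot be improved, and the computational problem is PPAD-hard when the number of groups is part of the input (Theorem 4).
* Equalized odds (*EOdds*) for observed clicks can force the score to be constant (Proposition 5). This corrects a statement in [14].

Section 2 presents the model and the existence theorem, and Section 3 the algorithms and lower bounds. Section 4 treats equalized odds, and Section 5 discusses limitations. The proofs of the numbered results are in the Appendix.

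### 1.1 Related Work

When labels do not depend on the ranking, *EOpp* at all thresholds follows by matching quantiles [9, 10]. Rastogi and Joachims [16] merge group lists greedily so that each prefix holds similar fractions of each group's expected relevance. Cui et al. [3] describe order-preserving merges as lattice paths and search them by dynamic programming. We borrow both ideas. In those works, however, a candidate's relevance does not change with the merge. Fairness of exposure [13, 18] has been extended to cascade-type models [11], but it constrains total exposure relative to a given merit, rather than the score distribution of clicked candidates. For that criterion under position bias, [14] is the strongest earlier result we know.

Our problem is a form of performative prediction [15]. There, stable models are obtained by fixed-point arguments and can be PPAD-hard to compute [1], while stable mixtures of models are easier to find [7]. Mixtures are not meaningful for our criterion: adding one large random shift to all scores of a query nearly equalizes the score distributions without changing any ranking. We therefore seek a single transformation. Treating the tie-breaking rule as part of the fixed point follows Simon and Zame [17]. Our estimator is an importance-weighted estimator of the kind studied in [12], and Theorem 3 uses Dudley's chaining method [5].

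## 2 Equality of Opportunity under Arbitrary Click Models

A query has $J\ge2$ candidates, with groups $C_i\in\{1,\dots,G\}$, $G\ge2$, and scores $S_i$. Their joint distribution is arbitrary. Let $I$ be an independent uniform index. Symbols without an index, such as $C$, $S$ and the click indicator $Y$, refer to candidate $I$.

As with any CDF transformation, we take the CDF $F_c$ of $S$ given $C=c$ to be continuous. Atoms can be split at random beforehand. We work with the *depth* $U_i=1-F_{C_i}(S_i)$. Small depths are better, and $U$ is uniform on $[0,1]$ in each group. Write $\omega=(C_i,U_i)_{i\le J}$.

A *click model* is any measurable function $p_i(\omega,\sigma)\in[0,1]$, giving the probability that candidate $i$ is clicked when the ranking $\sigma$ is displayed. Unobserved features are averaged into $p_i$, and clicks within a query may be dependent. Let $\Sigma(\omega)$ be the set of *interleavings*: the rankings that list each group by increasing depth, with equal depths ordered by index. We assume the following throughout.

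**Assumption A (no group can be shut out).**
$$m_0:=\min_c\ \frac1J\,\mathbb E\Big[\min_{\sigma\in\Sigma(\omega)}\sum_{i:\,C_i=c}p_i(\omega,\sigma)\Big]>0 .$$

This ensures that conditioning on $\{C=c,Y=1\}$ always makes sense. It holds in the homogeneous model as soon as every group has relevant candidates.

### 2.1 Existence of a Fair Re-Ranker

A *path* is a map $q:[0,G]\to[0,1]^G$ with nondecreasing coordinates and $\sum_cq_c(t)=t$. Each coordinate is then 1-Lipschitz and runs from 0 to 1. A path defines strictly increasing maps
$$T_c(u)=\min\{t:q_c(t)\ge u\},\qquad\text{so that}\qquad T_c(u)\le t\iff u\le q_c(t).$$
Candidate $i$ receives the time $\tau_i=T_{C_i}(U_i)$ and the new score $-\tau_i$. A *policy* $\rho$ assigns to each $\omega$ a distribution on $\Sigma(\omega)$. It is *consistent* with $q$ if it almost surely sorts by the new score, so that its only freedom is to break ties between groups.

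**Definition 1 (*EOpp* gap).** For a path $q$ and a consistent policy, let $Y$ be the click under that policy, and put
$$N_c(t)=\mathbb P(C=c,\ \tau\le t,\ Y=1),\qquad m(q)=\min_cN_c(G)\ge m_0,$$
$$\Delta(q)=\max_{c,d}\ \sup_t\left|\frac{N_c(t)}{N_c(G)}-\frac{N_d(t)}{N_d(G)}\right| .$$

Thus $\Delta$ is the largest Kolmogorov–Smirnov distance between the groups' distributions of the new score given a click. The condition $\Delta=0$ is exactly *EOpp* under position bias as defined in [14].

**Theorem 1.** *For every distribution of queries and every click model satisfying Assumption A, there are a path $q^\star$ and a consistent policy with $\Delta(q^\star)=0$. If $(U_i,U_j)$ has a density given $(C_i,C_j)=(c,d)$ whenever $c\ne d$, then ties between groups have probability zero, and the re-ranker is deterministic.*

Assumption A cannot simply be dropped. Let $J=2$, and suppose that the first position is always clicked and the second never is. Half of the queries pair a group-1 candidate with a group-2 candidate of depth below $1/3$. The others contain two group-2 candidates of depth above $1/3$. Every clicked group-1 candidate has $\tau<T_2(1/3)$, while at least half of the group-2 clicks have $\tau>T_2(1/3)$. Hence either group 1 receives no clicks or $\Delta\ge1/2$.

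### 2.2 Comparison with the Weighted CDF Transformation

The transformation of [14] applies to each score its CDF given $C=c$ and $R=1$. In the homogeneous model, every path satisfies
$$\mathbb P(Y=1\mid C,\tau,R)=R\,e(\tau),\qquad e(t)=\mathbb E\,w_{1+\mathrm{Bin}(J-1,\ \mathbb P(\tau<t))}>0 .$$
Since $e$ does not depend on the group, $\Delta=0$ holds exactly when $\tau$ has the same CDF $H$ given $(C=c,R=1)$ for all $c$. The score of [14] is then $1-H(\tau)$, so the two solutions agree up to a common monotone relabelling. The position of a relevant candidate also has the same law in every group, which is the other conclusion of their theorem.

Outside that model their transformation fails. In both examples below all candidates are relevant, so it ranks by depth.

* **Dependence alone.** Let $J=2$, $C_i=i$, $U_2=U_1+\alpha \pmod 1$ and $w_2=\alpha^2$, where $0<\alpha<1/2$. Group 2 comes first exactly when $U_2<\alpha$. The fraction of clicks at depth at most $\alpha$ is at least $1/(1+\alpha)$ in group 2 and at most $\alpha/(1-\alpha)$ in group 1. The gap tends to 1 as $\alpha\to0$.
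* **Heterogeneity alone.** Let the candidates be i.i.d. Group 1 is clicked at every position, and group 2 only at the first. The CDFs of clicked depths are $u$ and $1-(1-u)^J$. The gap tends to 1 as $J\to\infty$.

Theorem 1 gives gap zero in both cases.

## 3 Learning the Re-Ranker

### 3.1 Click Estimation

A *context* is a known function $z_i(\omega,\sigma)$ such that $p_i(\omega,\sigma)$ depends on $\sigma$ only through $z_i$. Let $W$ bound the number of its values on $\Sigma(\omega)$. One may always take $z_i=\sigma$ and $W=G^J$. If only a candidate's own position matters, one may take $W=J$.

We call a model *top-down* if the set of candidates above $i$ is a context. On interleavings, this set is determined by the number of its members from each other group, so one may take $W=J^{G-1}$. A top-down model is *monotone* if enlarging this set never increases $p_i$. Examples include the cascade and dynamic Bayesian network models [2], and every nonincreasing position decay, even one specific to the query and candidate.

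To collect a *record*, draw a query and the index $I$. Choose $Z$ uniformly among the $\nu\le W$ possible contexts of candidate $I$, display an interleaving with that context, and observe $Y$. This experiment never changes the order within a group. We use a Poisson number of independent records, with mean $n\ge1$.

If a path $q$ determines the ranking $\sigma_q$ almost surely, define
$$f_{c,q,t}=\nu Y\,\mathbf 1\{C=c,\ U\le q_c(t),\ Z=z_I(\omega,\sigma_q)\},\qquad \hat N_c(t)=\frac1n\sum_{\text{records}}f_{c,q,t}.$$
Then
$$0\le f_{c,q,t}\le W,\qquad \mathbb E[f_{c,q,t}\mid\omega,I]=p_I(\omega,\sigma_q)\,\mathbf 1\{C=c,\ U\le q_c(t)\},\tag{1}$$
so $\hat N_c(t)$ is unbiased for $N_c(t)$.

**Choice of bins:** Before collecting records, cut each group's depth range into $K$ intervals of length at most $2/K$. Approximate quantiles of unlabelled scores suffice for this. A *staircase* is a path that traverses one whole bin at a time. Its *vertices* are the points where a step starts or ends. A staircase creates no ties between groups. Its gap is attained at a vertex, because only one $N_c$ changes during a step, and it changes monotonically. In a top-down model, the increments of $N_c$ and $\hat N_c$ over a step depend on the staircase only through the starting vertex and the group that moves.

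### 3.2 Algorithm for Two Groups

The groups' final click totals are unknown until the re-ranker is chosen. The algorithm therefore guesses group 1's share $\lambda$, balances the clicks accordingly, and corrects the guess by bisection.

> **Algorithm 1: Balanced sweep**
>
> *Training*
> 1. For $\lambda\in(0,1]$, build the staircase $\mathrm{Sweep}(\lambda)$ as follows. While both groups have unplaced bins, append the next bin of group 1 if the running totals satisfy $(1-\lambda)\hat N_1\le\lambda\hat N_2$, and the next bin of group 2 otherwise. Then append the remaining bins. Let $\mathrm{Sweep}(0)$ place all of group 2 first.
> 2. The *type* of a sweep is the group whose bins run out first. Thus $\mathrm{Sweep}(0)$ has type 2 and $\mathrm{Sweep}(1)$ has type 1.
> 3. By bisection on $\{0,1/K,\dots,1\}$, find $\lambda$ such that $\mathrm{Sweep}(\lambda)$ has type 1 and $\mathrm{Sweep}(\lambda-1/K)$ has type 2. Return $\hat q=\mathrm{Sweep}(\lambda)$.
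>
> *Scoring*
>
> Order candidates by the place of their bin in $\hat q$, and by original score within a bin.

**Theorem 2.** *Let $G=2$, let the click model be top-down and monotone, and let $K=\lceil\sqrt n\,\rceil$. For every distribution of queries and every $\beta\in(0,1/2]$, with probability at least $1-\beta$,*
$$\Delta(\hat q)\le\frac{56}{m(\hat q)}\sqrt{\frac{J\log(2K/\beta)}{n}}\le\frac{56}{m_0}\sqrt{\frac{J\log(2K/\beta)}{n}} .$$

**Time complexity:** A record's context matches a step exactly when the other group's coordinate lies in an interval, which can be computed when the record is binned. After this preprocessing, each sweep reads each record once, and training takes $O(n\log n)$ expected time. Scoring is one bin lookup per candidate, as in [14].

### 3.3 Algorithm for Any Number of Groups

We now allow any click model, and limit the dependence between scores instead.

**Assumption B.** For all $i\ne j$ and $c\ne d$, the pair $(U_i,U_j)$ given $(C_i,C_j)=(c,d)$ has a density bounded by a known $\kappa\ge1$.

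For i.i.d. candidates this holds with $\kappa=1$. Given $\beta\in(0,1)$, set
$$\Lambda=4G\log G+\log\frac{4G}\beta,\quad a=J\sqrt{\frac{\kappa GW\Lambda}{n}},\quad K=\Big\lceil\frac{\kappa GJ^2}{a}\Big\rceil,\quad\delta=32a\log_2(2K).$$
Define $\hat m(q)$ and $\hat\Delta(q)$ as in Definition 1, using $\hat N_c$ and only the vertices of $q$.

> **Algorithm 2: Penalized staircase**
>
> Return a staircase $\hat q$ minimizing $\hat\Delta(q)+4\delta/\hat m(q)$, where the objective is infinite if $\hat m(q)=0$. Score as in Algorithm 1.

**Theorem 3.** *Under Assumption B, let $q^\star$ be any path with $\Delta(q^\star)=0$. With probability at least $1-\beta$,*
$$\Delta(\hat q)\le\frac{16\,\delta}{m(q^\star)}=\tilde O\Big(\frac{JG}{m(q^\star)}\sqrt{\frac{\kappa W}{n}}\Big).$$
*For top-down models and fixed $G$, the minimizer can be computed in expected time polynomial in $n$, $J$ and $\kappa$.*

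### 3.4 Lower Bounds

An *explicit instance* is a finite list of query types with rational probabilities. A type gives each candidate a group, a relevance bit, and a rational interval from which its score is drawn uniformly and independently.

**Theorem 4.**

1. *Consider any procedure that displays rankings of its choice on $n$ (or $\mathrm{Poisson}(n)$) queries, observes all clicks, and returns a path. There is a homogeneous model with two groups, no position effect and $m_0=1/4$ in which its gap is at least $(32nJ)^{-1/2}$ with probability at least $1/4$.*
2. *Given an explicit instance, it is PPAD-hard to find a rational piecewise linear path with $\Delta\le10^{-3}$. This holds even when $J=3$, $m_0\ge1/(13G)$, and a candidate is clicked exactly when it is relevant and ranked first.*

In part 2 all candidates share one position decay. The hardness comes from the dependence between them.

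## 4 Equalized Odds under Position Bias

*EOdds* also requires equal score distributions given $Y=0$. It is stated in [14, Section 4] that a score independent of $C$ given $R$ satisfies *EOdds* for observed clicks. The proof there treats only $Y=1$. Unclicked candidates, however, are a mixture of irrelevant ones and overlooked relevant ones, with weights that depend on the group's base rate.

**Proposition 5.** *Consider the homogeneous model with $J=G=2$ and $0<w_2<1$. Let $R$ be independent of $S$ given $C$, with $\mathbb P(R=1\mid C=c)=b_c$ and $0<b_1<b_2<1$. Draw new scores independently from any kernel depending on $(C_i,S_i)$, and break ties by a fair coin. Then EOdds holds for the observed clicks only if the new score is almost surely constant.*

If $S$ is uniform and independent of $(C,R)$, it meets the hypothesis of the statement in [14] but violates its conclusion for $Y=0$. The proposition also shows that Theorem 1 has no analogue for *EOdds*, even with randomized transformations.

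## 5 Discussion

Exact equality of opportunity by post-processing needs neither a common position decay nor independent candidates. What those assumptions provide is a closed formula for the transformation.

Our results are theoretical, and we report no experiments. As in [14], the criterion concerns observed clicks, so it does not correct prejudice in the clicks themselves. We preserve the order within each group but do not bound the change in total clicks. The rates are optimal up to logarithms only in $n$. For unrestricted click models $W$ may be exponential in $J$, and the polynomial in Theorem 3 has high degree. We leave open whether Assumption B can be removed from Theorem 3 at the same rate.

## References

[1] I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

[2] A. Chuklin, I. Markov, M. de Rijke. *Click Models for Web Search.* Morgan & Claypool, 2015.

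[3] S. Cui, W. Pan, C. Zhang, F. Wang. Towards model-agnostic post-hoc adjustment for balancing ranking fairness and algorithm utility. arXiv:2006.08267.

[4] A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. FOCS 2022. arXiv:2209.15149.

[5] R. M. Dudley. *Uniform Central Limit Theorems.* Cambridge University Press, 1999.

[6] K. Fan. Fixed-point and minimax theorems in locally convex topological linear spaces. *PNAS* 38, 1952.

[7] G. Farina, J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.

[8] I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. AMS* 3, 1952.

[9] M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. NeurIPS 2016.

[10] N. Kallus, A. Zhou. The fairness of risk scores beyond classification: Bipartite ranking and the xAUC metric. NeurIPS 2019.

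[11] T. Kletti, J.-M. Renders, P. Loiseau. Pareto-optimal fairness-utility amortizations in rankings with a DBN exposure model. SIGIR 2022.

[12] S. Li, Y. Abbasi-Yadkori, B. Kveton, S. Muthukrishnan, V. Vinay, Z. Wen. Offline evaluation of ranking policies with click models. KDD 2018.

[13] M. Morik, A. Singh, J. Hong, T. Joachims. Controlling fairness and bias in dynamic learning-to-rank. SIGIR 2020.

[14] P. Nandy, C. DiCiccio, D. Venugopalan, H. Logan, K. Basu, N. El Karoui. Achieving fairness via post-processing in web-scale recommender systems. FAccT 2022. arXiv:2006.11350.

[15] J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. ICML 2020.

[16] R. Rastogi, T. Joachims. Fairness in ranking under disparate uncertainty. EAAMO 2024.

[17] L. K. Simon, W. R. Zame. Discontinuous games and endogenous sharing rules. *Econometrica* 58, 1990.

[18] A. Singh, T. Joachims. Fairness of exposure in rankings. KDD 2018.

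## Appendix

### A.1 Concentration for Poisson Sums

Let $f$ be a function of a record with $|f|\le W$, and let $|s|\le1/W$. Since $e^y-1-y\le y^2$ for $|y|\le1$, the sum over records satisfies
$$\mathbb E\,e^{s(\sum f-n\mathbb Ef)}=e^{n\mathbb E[e^{sf}-1-sf]}\le e^{ns^2\mathbb Ef^2}.\tag{2}$$
If $\mathbb Ef^2\le v$, Markov's inequality with $s=\pm\min\{1/W,\sqrt{x/(nv)}\}$ gives
$$\mathbb P\Big(\Big|\frac1n\sum f-\mathbb Ef\Big|>2\sqrt{\frac{vx}n}+\frac{Wx}n\Big)\le2e^{-x}.\tag{3}$$

### A.2 Proofs

**Proof of Theorem 1.** We use the Fan–Glicksberg theorem [6, 8]. It states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point, provided that its graph is closed and its values are nonempty and convex.

The set $\mathcal Q$ of paths is convex, and it is compact in the uniform norm by Arzelà–Ascoli. The set $\mathcal P$ of policies is a closed, bounded, convex subset of the separable Hilbert space $L^2(\mathbb P_\omega;\mathbb R^{J!})$. We give it the weak topology, in which it is compact and metrizable. For $\rho\in\mathcal P$, put
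$$M_c(u;\rho)=\frac1J\sum_i\mathbb E\Big[\mathbf 1\{C_i=c,\ U_i\le u\}\sum_\sigma\rho_\sigma(\omega)p_i(\omega,\sigma)\Big],\qquad H_c(u;\rho)=\frac{M_c(u;\rho)}{M_c(1;\rho)}.$$
The function $M_c$ is weakly continuous in $\rho$ and 1-Lipschitz in $u$, and $M_c(1;\rho)\ge m_0$. Hence $H_c$ is jointly continuous. Define
$$A(\rho)=\{q\in\mathcal Q:\ H_1(q_1(t);\rho)=\dots=H_G(q_G(t);\rho)\ \text{for all }t\},$$
and let $B(q)$ be the set of policies consistent with $q$.

**Claim 1:** $A$ has a closed graph and nonempty convex values.

**Claim 2:** $B$ has a closed graph and nonempty convex values.

By the claims, $(q,\rho)\mapsto A(\rho)\times B(q)$ has a fixed point. There $\rho$ is consistent with $q$, and $N_c(t)=M_c(q_c(t);\rho)$, so $\Delta(q)=0$. A tie between groups $c$ and $d$ requires $(U_i,U_j)$ to lie on the Lipschitz curve $(q_c,q_d)$, which has area zero. This gives the last assertion.

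**Proof of Claim 1:** The graph is closed by joint continuity. Fix $\rho$. For $\epsilon\in(0,1)$, the maps $H_c^\epsilon(u)=(1-\epsilon)H_c(u;\rho)+\epsilon u$ are increasing homeomorphisms of $[0,1]$. Parametrize the curve $v\mapsto((H_c^\epsilon)^{-1}(v))_c$ by the sum of its coordinates. This gives a path along which all the $H_c^\epsilon$ agree. Any limit point of these paths as $\epsilon\to0$ lies in $A(\rho)$.

For convexity, take $q,q'\in A(\rho)$ and fix $t$. Let $v$ and $v'$ be the common values of the $H_c$ at $q(t)$ and $q'(t)$. If $v<v'$, then $q_c(t)<q'_c(t)$ for every $c$, which is impossible because both vectors sum to $t$. By symmetry, $v=v'$. Each $H_c$ is monotone, so it equals $v$ on the whole interval between $q_c(t)$ and $q_c'(t)$. Thus $A(\rho)$ is convex.

**Proof of Claim 2:** Sorting by $\tau_i$, with ties broken by index, is a consistent policy. Let $\sigma(j)$ be the candidate at position $j$, and put
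$$g_\sigma(q,\omega)=\sum_{j<J}\big(\tau_{\sigma(j)}-\tau_{\sigma(j+1)}\big)_+ .$$
Then $\rho\in B(q)$ exactly when $\mathbb E\sum_\sigma\rho_\sigma g_\sigma(q,\cdot)=0$. This condition is linear in $\rho$, so $B(q)$ is convex.

Now let $q^k\to q$ uniformly and $\rho^k\to\rho$ weakly, with $\rho^k\in B(q^k)$. Since $q^k_c(T^k_c(u))=u$, every limit point $t$ of $T_c^k(u)$ satisfies $q_c(t)=u$. This equation has a unique solution for all but countably many $u$. Each $U_i$ is atomless, because $U$ is. So the times $\tau_i$ converge almost surely. By bounded convergence, $g_\sigma(q^k,\cdot)\to g_\sigma(q,\cdot)$ in $L^2$. Inner products of a strongly and a weakly convergent sequence converge, so $\rho\in B(q)$. ∎

**Proof of Theorem 2.** Here $W=J$. Put $\xi=2\sqrt{J\log(2K/\beta)/n}$. We may assume $\xi\le2$, since otherwise the bound exceeds 1. Along a staircase, write $D_\lambda=(1-\lambda)N_1-\lambda N_2$, and define $\hat D_\lambda$ likewise. Let $\mu_k\le2/K$ be the increment of $N_1+N_2$ at step $k$. Note that $\sum_k\mu_k\le1$.

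*Step 1: estimation error.* Fix a grid value $\lambda>0$. Assign each record to the bin of its candidate $I$. Different bins then hold independent Poisson samples. The sweep chooses its $k$th step using only the bins already placed, so the records in the new bin are independent of the past. By (1), the contribution of one record to that step has mean $\mu_k$ and second moment at most $J\mu_k$. By (2), for $|s|\le1/J$,
$$\exp\Big(sn(\hat D_\lambda-D_\lambda)_k-ns^2J\sum_{j\le k}\mu_j\Big)$$
is a nonnegative supermartingale starting at 1. Take $s=\pm\xi/(2J)$. The maximal inequality bounds the probability that $|\hat D_\lambda-D_\lambda|>\xi$ at some vertex by $2e^{-n\xi^2/(4J)}=\beta/K$. From now on, assume that this happens for none of the $K$ positive grid values.

*Step 2: balance until a group runs out.* Let $b=\xi+2/K$. While both groups have bins left, group 1 moves only when $D_\lambda\le\xi$, and its step raises $D_\lambda$ by at most $2/K$. Group 2 moves only when $D_\lambda\ge-\xi$, and its step lowers $D_\lambda$ by at most $2/K$. By induction, $|D_\lambda|\le b$ along $\mathrm{Sweep}(\lambda)$, up to and including the vertex where a group runs out. This also holds for $\lambda=0$, where $D_0=0$ on that part.

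Let $q=\mathrm{Sweep}(\lambda)$ be the output, let $q'=\mathrm{Sweep}(\lambda-1/K)$, and write $D=D_\lambda$. On any staircase, $|D-D_{\lambda-1/K}|\le1/K$. Hence $|D|\le b+1/K$ along $q'$ until group 2 runs out, after which $D$ can only increase. Along $q$ we have $|D|\le b$ until group 1 runs out, after which $D$ can only decrease.

*Step 3: balance at the end.* Label each vertex by the numbers of bins placed from the two groups. The penultimate vertices of $q$ and $q'$ are $(K,K-1)$ and $(K-1,K)$. Let $v$ be their last common vertex before $(K,K)$. Before the end, the second coordinate of $q$ and the first coordinate of $q'$ are below $K$. So neither group has run out at $v$.

Consider the first coordinate of $q$ minus that of $q'$ after equal numbers of steps. This difference changes by at most one per step, is nonzero strictly between $v$ and the end, and equals 1 just before the end. It is therefore positive throughout that stretch.

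It follows that each group-1 bin after $v$ is preceded by no more group-2 bins in $q$ than in $q'$. Likewise, each group-2 bin after $v$ is preceded by at least as many group-1 bins in $q$ as in $q'$. Monotonicity of the click model gives
$$D(\mathrm{end};q)-D(v;q)\ \ge\ D(\mathrm{end};q')-D(v;q')\ \ge\ -2(b+1/K).$$
Together with Step 2, this yields $|D|\le\eta:=3\xi+8/K$ along all of $q$.

*Step 4: the gap.* Put $A_1=(1-\lambda)N_1(G)$, $A_2=\lambda N_2(G)$ and $h_c=N_c(t)/N_c(G)$. We have shown that $|A_1h_1-A_2h_2|\le\eta$ and $|A_1-A_2|\le\eta$. Hence $A_c|h_1-h_2|\le2\eta$ for $c=1,2$. Since $A_1+A_2\ge m(q)$,
$$\Delta(q)\le\frac{4\eta}{m(q)}=\frac{12\xi+32/K}{m(q)} .$$
The stated bound follows from $K\ge\sqrt n$ and $\log(2K/\beta)\ge1$. ∎

**Proof of Theorem 3.** Write $m^\star=m(q^\star)$ and $\|q-q'\|=\max_{c,t}|q_c(t)-q'_c(t)|$. We may assume $\delta\le m^\star/16$, so that $a\le1$. By Assumption B, every path determines its ranking almost surely. We derive the theorem from three claims, which are proved afterwards.

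**Claim 1:** For bins of length at most $h$, every path is within distance $Gh$ of a staircase.

**Claim 2:** If $r=\|q-q'\|+|t-t'|$, then
$$|\mathbb Ef_{c,q,t}-\mathbb Ef_{c,q',t'}|\le3\kappa J^2r,\qquad\mathbb E(f_{c,q,t}-f_{c,q',t'})^2\le6W\kappa J^2r .$$

**Claim 3:** With probability at least $1-\beta$, we have $|\hat N_c-N_c|\le\delta$ for every $c$, at every vertex of every staircase.

We also use an elementary bound. If $0\le x\le y$ and $0\le x'\le y'$, with $y,y'>0$, then
$$\Big|\frac xy-\frac{x'}{y'}\Big|\le\frac{|x-x'|+|y-y'|}{\max(y,y')}.\tag{4}$$
On the event of Claim 3, this gives $\Delta(q)\le\hat\Delta(q)+4\delta/\hat m(q)$ for every staircase $q$.

By Claim 1, some staircase $q^\circ$ is within $2G/K$ of $q^\star$. By Claim 2, their functions $N_c$ differ by at most $6\kappa GJ^2/K\le6a\le\delta$. Hence $|\hat N_c(t;q^\circ)-N_c(t;q^\star)|\le2\delta$ at the vertex times of $q^\circ$. It follows that $\hat m(q^\circ)\ge m^\star/2$ and, by (4), that $\hat\Delta(q^\circ)\le8\delta/m^\star$. So the objective at $q^\circ$ is at most $16\delta/m^\star$. The same bound holds for the objective at $\hat q$, and therefore for $\Delta(\hat q)$.

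For the running time, suppose that the model is top-down and that there are $n'$ records. The running totals $x_c=n\hat N_c$ are integers in $[0,Wn']$. Their increments depend only on the current vertex and the group that moves. The pairs (vertex, $x$) thus form an acyclic graph with at most $(K+1)^G(Wn'+1)^G$ states. For each positive vector $y$ of final totals, dynamic programming finds a route to $(\mathrm{end},y)$, if one exists, that minimizes the largest value of $\max_{c,d}|x_c/y_c-x_d/y_d|$ on the route. The penalty depends only on $y$, so comparing these routes gives $\hat q$. For fixed $G$ the time is polynomial in $K$, $W$ and $n'$.

**Proof of Claim 1:** Order the bins by the time at which $q$ finishes them, and let $q^\circ$ be the resulting staircase. The bins finished by time $t$ form an initial segment of this order. They end at a vertex $x=q^\circ(t^\circ)$ with $q_c(t)-h\le x_c\le q_c(t)$ for all $c$. Hence $0\le t-t^\circ\le Gh$. Both $q(t)-x$ and $q^\circ(t)-x$ are nonnegative vectors with sum $t-t^\circ$, so they differ by at most $Gh$ in each coordinate.

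**Proof of Claim 2:** Suppose that $q$ and $q'$ order two candidates $(c,u)$ and $(d,v)$ differently, where $c\ne d$. After exchanging the two if necessary,
$$s:=T_c(u)\le T_d(v),\qquad s':=T'_c(u)\ge T'_d(v).$$
Then $q_c(s)=u$, $q_d(s)\le v$, $|q_c(s')-u|\le r$ and $q_d(s')\ge v-r$. By continuity and monotonicity, at some time between $s$ and $s'$ the curve $(q_c,q_d)$ is within $r$ of $(u,v)$ in both coordinates.

This curve is monotone and meets each line $u+v=\text{const}\in[0,2]$ in one point $(x,y)$. The point $(x+h,y-h)$ is at sup-distance at least $|h|$ from the whole curve. So the part of the unit square within $r$ of the curve has area at most $4r$. Summing over pairs of candidates gives $\mathbb P(\sigma_q\ne\sigma_{q'})\le2\kappa J^2r$.

The functions $f=f_{c,q,t}$ and $f'=f_{c,q',t'}$ agree unless $\sigma_q\ne\sigma_{q'}$ or $U$ lies between $q_c(t)$ and $q'_c(t')$. This event is determined by $(\omega,I)$ and has probability at most $2\kappa J^2r+r\le3\kappa J^2r$. Given $(\omega,I)$, equation (1) shows that $f$ and $f'$ have means in $[0,1]$ and second moments at most $W$. Both bounds follow, using $(f-f')^2\le f^2+f'^2$.

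**Proof of Claim 3:** Let $\Theta$ be the set of pairs $\theta=(q,t)$, where $q$ is a staircase and $t$ is one of its vertex times. Let $L=\lceil\log_2K\rceil$. Then $|\Theta|\le G^{GK}(GK+1)\le G^{2G2^L}$.

For $0\le\ell<L$, define $\Theta_\ell$ in the same way from $2^\ell$ equal bins per group, so that $|\Theta_\ell|\le G^{2G2^\ell}$. By Claim 1, each $\theta$ has an approximation $\theta_\ell\in\Theta_\ell$ at distance at most $2G2^{-\ell}$, in the metric of Claim 2. Put $\theta_L=\theta$, and write
$$f_{c,\theta}=f_{c,\theta_0}+\sum_{\ell=1}^L\big(f_{c,\theta_\ell}-f_{c,\theta_{\ell-1}}\big).$$
For each $c$, the term at level $\ell\ge0$ ranges over at most $G^{4G2^\ell}$ functions. Each is bounded by $W$ and has second moment at most $36W\kappa J^2G2^{-\ell}$. This follows from Claim 2 for $\ell\ge1$, and from (1) for $\ell=0$.

Apply (3) with $x=2^\ell\Lambda$ to all these functions. The total failure probability is at most $2G\sum_{\ell\ge0}(\beta/(4G))^{2^\ell}\le\beta$. Outside the failure event, the error for every $c$ and $\theta$ is at most
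$$\sum_{\ell=0}^L\Big(12a+\frac{W\Lambda2^\ell}{n}\Big)\le12a(L+1)+\frac{4W\Lambda K}{n}\le12a(L+1)+8a\le\delta .$$
Here we used $W\Lambda K/n\le a+W\Lambda/n\le a+a^2\le2a$. ∎

**Proof of Theorem 4.** *Part 1.* Let $\epsilon=(32nJ)^{-1/2}\le1/4$. Take i.i.d. candidates, two equally likely groups, and independent clicks that ignore position. Group 2 is clicked with probability $1/2$. In the model $P_\pm$, group 1 is clicked with probability $1/2\pm\epsilon$ if $U\le1/2$, and $1/2\mp\epsilon$ otherwise.

For any path, choose $t$ with $q_1(t)=1/2$. Its gap under $P_\pm$ is at least $|1/2\pm\epsilon-q_2(t)|$. So no path has gap below $\epsilon$ in both models.

Each candidate contributes at most $2\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le16\epsilon^2$ to the Kullback–Leibler divergence between the two laws of the data. The total is at most $1/2$, so by Pinsker's inequality their total variation distance is at most $1/2$. The two success probabilities therefore sum to at most $3/2$, and one of them is at most $3/4$.

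*Part 2.* We reduce from Pure-Circuit, which is PPAD-complete [4, Theorem 2.1]. An instance is a set of nodes and gates in which each node is the output of exactly one gate. Cycles are allowed. A solution gives each node a value in $\{0,1,\bot\}$, subject to two rules.

* A NOR gate has two inputs and one output. The output is 1 if both inputs are 0, and it is 0 if some input is 1.
* A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

*Groups.* Each group has parameters $0<l<r<1$ and two input groups, which may coincide. From the highest score down, its score range consists of four blocks:

1. a *plain* block of weight $1/r-1$;
2. a *sensor* block of weight $1/l-1/r$;
3. a plain block of weight 1;
4. a *filler* block.

One plain block is split to make room for a *marker* block, at a place specified below. Plain candidates and sensors are relevant. Markers and fillers are not.

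Each plain or sensor block gives one query type, with probability proportional to its weight. A plain candidate comes with two fillers of its own group, so it is always clicked. A sensor comes with one marker from each input group, so it is clicked exactly when it outranks both.

Fix a path with gap at most $\epsilon=10^{-3}$. Define the *level* of a score as the fraction of its group's clicks that go to lower scores. The level is continuous in the score and constant on the marker block. Candidate $i$ has level $1-N_{C_i}(\tau_i)/N_{C_i}(G)$. By Definition 1, if the level of $i$ exceeds that of $j$ by more than $\epsilon$, then $\tau_i<\tau_j$.

Let $x\in[0,1/l-1/r]$ be the clicked weight of a group's sensors. The level at the bottom of its sensor block is $z=1/(1/r+x)\in[l,r]$. Let $\zeta$ be the larger of the marker levels of its two inputs, and let $[\zeta]_l^r$ be the point of $[l,r]$ nearest to $\zeta$. We claim that
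$$\big|z-[\zeta]_l^r\big|\le\epsilon.\tag{5}$$
There are three cases.

* If $|z-\zeta|\le\epsilon$, then (5) holds because $z\in[l,r]$.
* If $z>\zeta+\epsilon$, every sensor is clicked. Then $z=l=[\zeta]_l^r$.
* If $z<\zeta-\epsilon$, no sensor with level in $[z,\zeta-\epsilon)$ is clicked. If $x$ were positive, continuity of the level would give these sensors positive clicked weight. So $x=0$ and $z=r=[\zeta]_l^r$.

*Cells.* For $l\in\{0.06,0.08\}$, put $h=0.1+5l$. An *$l$-cell* consists of two groups.

* Group $A$ has parameters $(l,l+0.01)$. Its marker has plain weight $5/h$ above it. This place lies in the upper plain block, since $5/h<1/(l+0.01)-1$. The marker level is $1-5z_A/h\in[0.1,0.25]$.
* Group $B$ has parameters $(0.1,0.25)$, and both its inputs are $A$. Its marker lies in the lower plain block, with plain weight $h$ below it. The marker level $y=hz_B$ is the *value* of the cell.

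The inputs of $A$ are the $B$-groups of the cell's input cells. Let $\zeta$ be the larger input value. Applying (5) to both groups gives
$$\big|y-\big(h-5[\zeta]_l^{l+0.01}\big)\big|\le(5+h)\epsilon<0.01 .$$
Thus $\zeta\le l$ implies $y\ge0.09$, and $\zeta\ge l+0.01$ implies $y\le0.06$.

*Gates.* Read a value $y\le0.06$ as 0, a value $y\ge0.09$ as 1, and anything else as $\bot$. A $0.06$-cell implements NOR, and it implements negation when its two inputs coincide.

For PURIFY, feed the input to a $0.06$-cell and to a $0.08$-cell, and negate both results. An input in $\{0,1\}$ is copied to both outputs. Moreover, every input value is at least $0.07$ or at most $0.08$. In the first case the first output is 1, and in the second case the second output is 0.

The cell values therefore solve the circuit. For a rational piecewise linear path, each clicked weight is an integral of a piecewise polynomial of degree at most two. So the values can be computed exactly in polynomial time.

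Finally, each group has plain weight $1/r\ge4$ and contributes query weight $1/l<17$. Hence $m_0\ge4/(51G)\ge1/(13G)$. Assumption B holds with $\kappa=O(G^2)$, so solutions of polynomial size exist by Theorem 1 and Claims 1 and 2 in the proof of Theorem 3. ∎

**Proof of Proposition 5.** Let $\mu_c$ be the law of the new score $\tilde S$ in group $c$. Put
$$g(t)=\mathbb P(\tilde S<t)+\tfrac12\mathbb P(\tilde S=t),\qquad e(t)=w_2+(1-w_2)g(t)>0 .$$
A group-$c$ candidate with new score $t$ is clicked with probability $b_ce(t)$. The law of $\tilde S$ given $(C=c,Y=1)$ is therefore proportional to $e\,d\mu_c$. Equality of these laws forces $\mu_1=\mu_2=:\mu$.

The law of $\tilde S$ given $(C=c,Y=0)$ is proportional to $(1-b_ce)\,d\mu$. Equality of these laws forces $(1-b_1e)/(1-b_2e)$ to be constant $\mu$-almost surely. This ratio is strictly increasing in $e$, so $g$ is constant $\mu$-almost surely.

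Suppose that $\mu$ is not a point mass, and choose $t$ with $p=\mu((-\infty,t])\in(0,1)$. The conditional means of $g(\tilde S)$ given $\tilde S\le t$ and given $\tilde S>t$ are $p/2$ and $(1+p)/2$. These differ, which is a contradiction. ∎
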